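# Audited Hybrid Aggregation: Near-Optimal Uplink Cost for High-Dimensional Byzantine-Robust Averaging on Every D2D Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid federated learning saves uplink bandwidth by combining updates over device-to-device (D2D) links before they reach the server. Standard Byzantine-robust aggregators instead inspect every update separately. This paper determines how much of the saving survives when up to $b\le N/16$ of the $N$ devices are Byzantine and can also corrupt what they relay. We assume a synchronous network and an honest server whose downlink is free, and we use no cryptography. For every D2D graph and sufficiently large dimension $d$, we show that the order-optimal squared error, $O(b/N)$ times the total variance of the honest updates, costs $\widetilde\Theta(dU)$ uplink bits per aggregation. Here $U$ is the maximum of $\sum_j\min\{1,n_j/b\}$ over all ways of deleting at most $b$ devices, and the $n_j$ are the sizes of the remaining components. The lower bound holds even when the faulty devices merely stay silent. For $K$ clusters with spectral gap $1-\rho$, we have $U\le K+2/(1-\rho)$. Our main protocol sends one vector per device over D2D links and audits the sums with sketches. The number of times it can be forced to restart is independent of the length of training. We also obtain matching bounds, up to logarithmic factors in the uplink, for the stronger spectral error criterion, provided that the uploading components can cover all but $N/4$ honest devices.

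## 1 Introduction

In federated learning (FL), device-to-server (D2S) uplinks are slow, whereas nearby devices can exchange data quickly. Hybrid local SGD (HL-SGD; Guo et al., 2022) exploits this asymmetry. Devices mix their models inside D2D clusters, after which as few as one device per cluster uploads. That work also cites fault tolerance as a weakness of centralized designs, but its analysis assumes that every device follows the protocol.

Without that assumption, D2D aggregation is fragile. A single faulty relay can corrupt the message of a whole cluster, so a robust rule applied to $K$ cluster messages can be defeated by about $K/2$ devices. Rules that tolerate a constant fraction of faults are known, but they take all $N$ updates as input. This raises the question of how much uplink robustness requires when D2D links are available.

One obstruction is clear: by staying silent, faulty devices can break the graph into pieces that have to report separately. We show that in high dimension this is the only obstruction, up to logarithmic factors. At any accuracy above a constant multiple of the unavoidable error, devices that lie cost no more uplink than devices that crash.

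Two difficulties arise. First, the server never receives most individual vectors, so a faulty device is committed to nothing. It can pass a screening test and then inject a different vector. Second, honest devices can be outliers, and different ones can be outliers in different rounds, so outliers cannot be banned permanently. We handle both by sketching the inputs twice, before and after summation. The first sketch removes outliers for the current round only. Permanent penalties are imposed only when the second sketch is much more spread out than the first, which honest devices alone are unlikely to cause.

Our contributions, for $b\le N/16$ faults and an honest server, are as follows.

- We give a polynomial-time protocol, audited hybrid aggregation (AHA), which needs no bound on the heterogeneity of the inputs. With one upload per component of the honest network, it has the same order of error as robust rules that see every vector (Theorem 1).
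- We prove a lower bound for all interactive protocols with unlimited D2D and downlink communication (Theorem 2). For large $d$, this determines the uplink cost on every graph up to logarithmic factors (Corollary 1).
- We show that hearing only from a few sampled devices cannot suffice (Proposition 2), and we derive a nonconvex training guarantee (Corollary 3).

## 2 Background and Related Work

With all vectors at the server, bucketing (Karimireddy et al., 2022) and nearest-neighbor mixing (Allouah et al., 2023a) achieve squared error $O(b/N)\operatorname{tr}\Sigma$, where $\Sigma$ is the covariance of the honest inputs. Spectral methods improve this to $O(b/N)\|\Sigma\|_2$ (Diakonikolas et al., 2017; Steinhardt et al., 2018; Allouah et al., 2023b). Robustness has also been combined with compression (Gorbunov et al., 2023) and with Johnson–Lindenstrauss sketches (Shestakov et al., 2026). These methods use a star network, for which Theorem 2 limits the possible savings.

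Robust gossip needs no server, but the number of faults it tolerates is limited by connectivity (He et al., 2022; Gaucher et al., 2025). The robust all-reduce of Gorbunov et al. (2022) relies on peers being able to recompute each other's gradients. Recent hierarchical and semi-decentralized defenses use trusted reference data (Rassou & Gonzalez, 2026; Shrestha & Joshi, 2026). Chan et al. (2006) verify in-network sums of bounded scalars with cryptographic commitments. We know of no earlier characterization of the uplink cost of robust aggregation on a general D2D graph.

Several of our tools are borrowed. Randomized checking of linear computations goes back to Freivalds (1977), and random projections have been used to check the norms of hidden vectors (Talwar, 2022). Deleting links whose endpoints disagree is dispute control (Beerliová-Trubíniová & Hirt, 2006). Our filter is a variant of that of Diakonikolas et al. (2017), and Alistarh et al. (2018) exclude workers permanently under known noise bounds. The lower bound uses information arguments familiar from distributed estimation (Zhang et al., 2013). The new ingredients are the two-sketch audit, which lets a filter work on vectors that are neither seen nor committed, and the graph characterization that it yields.

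## 3 System Model

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The letters $c,C$ denote positive universal constants. The symbols $\widetilde O,\widetilde\Theta$ hide factors polylogarithmic in $N,d,M,R,1/\delta$. For a positive semidefinite matrix $A$ and $\ell\ge1$, let
$$|A|_\ell=\|A\|_2+\operatorname{tr}(A)/\ell .$$

The devices form an undirected D2D graph $\mathcal G$ on a set $\mathcal V$ of size $N$, with maximum degree $\Delta$. The graph is known and may be disconnected. Every device also has a D2S link. An unknown set $B$ of devices is Byzantine. The honest set is $H=\mathcal V\setminus B$, and $h=|H|$.

Training makes $R$ aggregation *calls*. In call $r$, honest device $i$ holds a fixed-point vector $z_i\in\{-M,\dots,M\}^d$, which may depend on the past. The server outputs an estimate $\hat\mu_r$ of the honest mean. The mean and covariance are
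$$\mu_r=\frac1h\sum_{i\in H}z_i,\qquad \Sigma_r=\frac1h\sum_{i\in H}(z_i-\mu_r)(z_i-\mu_r)^\top .$$

Fix $0<\delta\le1/(16N)$. A protocol is **$\kappa$-robust in the trace sense** if, for every admissible adversary and every way of generating inputs, there is an event $E$ of probability at least $1-\delta$ such that
$$\mathbb E\big[\|\hat\mu_r-\mu_r\|^2\,\mathbf 1_E\big]\le\kappa\,\mathbb E\operatorname{tr}\Sigma_r\quad\text{for all }r. \tag{1}$$
It is **$\kappa$-robust in the spectral sense** if (1) holds with $\|\Sigma_r\|_2$ in place of the trace. Since $\Sigma_r$ has rank below $N$, we have $|\Sigma_r|_1\le2\operatorname{tr}\Sigma_r$ and $|\Sigma_r|_N\le2\|\Sigma_r\|_2$.

The server adaptively decides which device sends each uplink bit, and the cost is the number of these bits. As in Guo et al. (2022), the downlink is not charged. An *upload* is a $d$-dimensional vector sent to the server. A *word* is an integer of $O(\log(NMd))$ bits.

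Let $n_1\ge n_2\ge\cdots$ be the component sizes of $\mathcal G-B$. For $m\ge1$, define
$$t_m(B)=\sum_{j>m}n_j,\qquad t_m=\max_{|B|\le b}t_m(B),\qquad U=\max_{|B|\le b}\sum_j\min\Big\{1,\frac{n_j}{b}\Big\}. \tag{2}$$
Thus $t_m(B)$ counts the honest devices outside the $m$ largest honest components.

## 4 Audited Hybrid Aggregation

For points $p=(p_i)$ and a nonempty set $I$, let $\bar p_I$ be their mean over $I$. Define the *spread*
$$\Phi(I,p)=\Big|\sum_{i\in I}(p_i-\bar p_I)(p_i-\bar p_I)^\top\Big|_\ell .$$
If $\Phi(I,p)>0$, let $u$ be a top unit eigenvector of this matrix. The *blame* of $(I,p)$ is the probability vector
$$\pi_i=\frac{\langle u,p_i-\bar p_I\rangle^2+\|p_i-\bar p_I\|^2/\ell}{\Phi(I,p)},\qquad i\in I .$$
A *ledger* is a vector $a\in\mathbb R^{\mathcal V}$ that starts at zero. To *charge* it with $(I,p)$ is to add $\pi$ to it. We only charge sets $I\subseteq\{i:a_i<1\}$.

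The subroutine $\mathrm{Filter}(p)$ opens a temporary ledger and repeats the following $4b$ times: record $I=\{i:a_i<1\}$, then charge $(I,p)$. It stops early if the spread is zero, and it returns the recorded set of smallest spread.

Across calls, the server keeps a permanent ledger $a$ and a working graph $\hat{\mathcal G}$, initially $\mathcal G$. A *sketch matrix* is a $q\times d$ matrix with independent uniform entries $\pm q^{-1/2}$. Set
$$\delta'=\frac{\delta}{4(R+N^2)},\qquad q=\lceil C\ell\log(N/\delta')\rceil,\qquad R_0=b\,(\min\{\Delta,b\}+5).$$

---

**Algorithm 1** AHA: one call, with parameters $1\le m\le N$ and $1\le\ell\le N$

1. **Screen.** The server broadcasts a fresh sketch matrix $S$. Every device returns $s_i=Sz_i$. The server sets $I=\mathrm{Filter}(s)\cap\{i:a_i<1\}$.
2. **Sum.** The *head* consists of the $m$ largest components of $\hat{\mathcal G}$, or all of them if there are fewer. The server announces $I$ and a rooted spanning tree of each head component. Each head device sends its parent
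$$y_i=\mathbf 1_{i\in I}\,z_i+\sum_{j\text{ child of }i}y_j .$$
The roots upload their vectors to the server.
3. **Audit.** The server broadcasts a fresh sketch matrix $S'$. Every device returns $s_i'=S'z_i$. For each child $j$, it also returns the receipt $c_j=S'y_j$ of the vector it received. The server computes the receipts of the roots.
4. **Sum test.** For every head device $i$, the server checks that
$$c_i=\mathbf 1_{i\in I}\,s'_i+\sum_{j\text{ child of }i}c_j .$$
If this fails at a non-root, the link to its parent is deleted from $\hat{\mathcal G}$. If it fails at a root, the root is deleted. Any device that has lost more than $b$ links is also deleted. After a failure, restart from Step 1.
5. **Spread test.** If $\Phi(I,s')>24\,\Phi(I,s)$, charge the permanent ledger with $(I,s')$ and restart from Step 1.
6. **Output.** Let $Y$ be the sum of the uploads and $J$ the set of head devices in $I$. Output $Y/|J|$, or zero if $J$ is empty.

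---

A missing or malformed message is read as zero. A partial sum from a subtree of $k$ devices is malformed if some entry exceeds $kM$ in absolute value, so honest devices never send one. Devices deleted from $\hat{\mathcal G}$ are still asked for sketches. Each pass through Steps 1–5 is an *attempt*. If more than $R_0$ restarts are requested in total, the server outputs zero from then on.

**Optional refinement.** When many devices lie outside the head, the output is computed differently. The server samples $k=m+\lceil\log_2(1/\delta')\rceil$ devices independently and uniformly from the non-head devices of $\hat{\mathcal G}$, if there are any. They upload their vectors. Let $P$ be the orthogonal projection onto the span of these vectors and $Y$. The server broadcasts a basis chosen from among them, and every device returns its inner products with the basis. These determine $p_i=Pz_i$. The output is $\bar p_{\mathrm{Filter}(p)}$. The sampled uploads need no verification, since a false one only adds a useless direction to the span.

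**Runtime analysis.** An attempt uses at most $m$ uploads, at most one D2D vector per device, and at most $3Nq$ further uplink words. The number of sequential D2D hops is the tree depth. Refinement adds $k$ uploads and $N(k+1)$ words. Hence the average uplink per call is $\widetilde O(md)$ bits when $d\ge N\ell$ and $R\ge R_0$. Compared with HL-SGD, an attempt has two extra exchanges with the server, and every device takes part in them.

## 5 Analysis of AHA

We make the following assumptions.

**Assumption 1** (Network). *Communication is synchronous, and a receiver knows which link a message came from. The server is honest and its broadcasts are reliable.*

**Assumption 2** (Faults). *The set $B$ is fixed, and $|B|\le b$ for a known integer $1\le b\le N/16$.*

**Assumption 3** (Adversary). *The Byzantine devices may collude and have unbounded computing power. They see all inputs, all messages and all coins tossed so far. They cannot predict future coins.*

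### 5.1 Main Results

The proofs are in the appendices.

**Theorem 1** (Upper bound). *Let Assumptions 1–3 hold. There are events $E_1\supseteq\dots\supseteq E_R$, with $E_r$ determined by the end of call $r$ and $\mathbb P(E_R)\ge1-\delta$, for which the following hold. On $E_r$, at most $R_0$ restarts are requested in the first $r$ calls.*

*(a) Without refinement, if $t_m(B)\le N/4$, then on $E_r$,*
$$\|\hat\mu_r-\mu_r\|^2\le C\,\frac{b+t_m(B)}{N}\,|\Sigma_r|_\ell .$$

*(b) With refinement, conditionally on the past and on the inputs of call $r$,*
$$\mathbb E\big[\|\hat\mu_r-\mu_r\|^2\mathbf 1_{E_r}\big]\le C\Big(\frac bN\,|\Sigma_r|_\ell+\frac{t_m(B)}{mN}\operatorname{tr}\Sigma_r\Big).$$

For larger $d$, the restarts need not be amortized over many calls.

**Proposition 1** (No amortization). *Under Assumptions 1–3, a variant of AHA satisfies bound (b), and also bound (a) when $t_m(B)\le N/4$, using $\widetilde O(md+N^3\ell)$ uplink bits in every call.*

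**Theorem 2** (Lower bound). *Let Assumptions 1–3 hold, and let $d\ge N$ and $m\ge1$. Consider any randomized interactive protocol, with unlimited D2D and downlink communication, whose expected total uplink is at most $Rmd/4$ bits. If it is $\kappa$-robust, then*
$$\kappa\ge c\,\frac{b+t_m/m}{N}\quad\text{(trace sense)},\qquad \kappa\ge c\,\frac{b+t_m}{N}\quad\text{(spectral sense)}.$$
*The terms containing $t_m$ are forced even if the faulty devices are known and silent.*

Call the parameters *$\ell$-large* if either $d\ge N\ell$ and $R\ge R_0$, or $d\ge N^3\ell$. With $\widetilde O(md)$ bits per call, the upper bounds then match Theorem 2 up to a constant factor in $\kappa$. In the trace sense this holds for $1$-large parameters. In the spectral sense it holds for $N$-large parameters when $t_m\le N/4$. The main case of interest is the following.

**Corollary 1** (Cost of optimal robustness). *Let Assumptions 1–3 hold with $1$-large parameters, and fix a sufficiently large constant $A$. On every graph, the least uplink per call of a protocol that is $(Ab/N)$-robust in the trace sense is $\widetilde\Theta(dU)$ bits.*

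The next corollary evaluates these quantities, first under the mixing assumption of HL-SGD.

**Corollary 2** (Topologies).

*(i) Suppose $\mathcal G$ has $K$ clusters of $n$ devices. Suppose each cluster has a doubly stochastic matrix $W_k$, supported on its links and the diagonal, with $\|W_k-\mathbf 1\mathbf 1^\top/n\|_2\le\rho<1$. Then*
$$t_K\le\frac{2b}{1-\rho},\qquad U\le K+\frac2{1-\rho}.$$

*(ii) On a $D$-dimensional torus with equal sides, $U=\Theta(\min\{b^{1/D},N/b\})$, with constants depending on $D$.*

Table 1: Uplink bits per call for squared error $O(b/N)\operatorname{tr}\Sigma$, with $1$-large parameters.

| D2D network | Uplink |
|---|---|
| None, with any compression | $\widetilde\Theta(dN/b)$ |
| Ring | $\widetilde\Theta(d\min\{b,N/b\})$ |
| Two-dimensional torus | $\widetilde\Theta(d\min\{\sqrt b,N/b\})$ |
| $K$ clusters with gap $1-\rho$ | $\widetilde O\big(d\,(K+1/(1-\rho))\big)$ |

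**Comparison to server-side robust rules.** Without D2D links, $t_m=N-m$. When $b/N$ is small, the optimal spectral error therefore needs $\Omega(Nd)$ bits. With $K$ clusters of constant spectral gap and $b\le(1-\rho)N/8$, Theorem 1(a) attains that error with $K$ uploads and $\widetilde O(N^2)$ words per attempt.

**Comparison to HL-SGD.** In that clustered setting, AHA keeps the budget of one upload per cluster. The sketches are extra, and some contact with many devices is unavoidable.

**Proposition 2** (Sampling alone fails). *Let Assumptions 1–3 hold on a ring, with $b\ge2$ and $R=1$. Suppose the server hears from at most $k$ devices in expectation, where $1\le k\le N/4$. Then a protocol that is $\kappa$-robust in either sense has $\kappa\ge1/(16k)$, whatever its message lengths.*

For $b=2$, optimal robustness on a ring thus requires hearing from $\Omega(N)$ devices, although two uploads per attempt suffice.

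Finally, AHA can serve as the aggregator in the worker-momentum method of Karimireddy et al. (2022). In round $r$, device $i$ averages $\tau$ stochastic gradients at $x^r$ to obtain $g_i^r$. It submits $z_i^r=(1-\beta)z_i^{r-1}+\beta g_i^r$, with $z_i^1=g_i^1$. The server sets $x^{r+1}=x^r-\eta\hat\mu_r$. Here we use real arithmetic, since integrality and the range $M$ matter only for counting bits.

**Corollary 3** (Nonconvex training). *Let Assumptions 1–3 hold. Let $f=\frac1h\sum_{i\in H}f_i$ be $L$-smooth, with $f(x^1)-\inf f\le F_0$. Suppose the stochast gradients are independent and unbiased with variance at most $\sigma^2$, and that $\frac1h\sum_{i\in H}\|\nabla f_i(x)-\nabla f(x)\|^2\le\epsilon^2$ for all $x$. Run AHA with refinement, $\ell=1$ and $m=\lceil U\rceil$. Put $\nu^2=b\sigma^2/(N\tau)$. For suitable $\beta$ and $\eta$,*
$$\mathbb E\Big[\frac{\mathbf 1_{E_R}}R\sum_{r=1}^R\|\nabla f(x^r)\|^2\Big]=O\Big(\frac bN\epsilon^2+\sqrt{\frac{\nu^2(LF_0+\nu^2)}R}+\frac{LF_0}R\Big).$$

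This is the rate of that method when every device uploads in every round, and its first term is unavoidable (Karimireddy et al., 2022).

## 6 Conclusion

In high dimension, the uplink cost of Byzantine-robust averaging is determined, up to logarithmic factors, by how the faulty devices can fragment the D2D graph. The lower bounds concern aggregation; we do not claim that training needs this much uplink in every round. We have not optimized the fraction $1/16$, and we report no experiments. Natural next questions are to approach the fraction $1/2$, to allow local model updates between audits, and to limit the number of D2D hops.

## A Preliminaries

For nonempty $J\subseteq I$, we have
$$\Phi(J,p)\le\Phi(I,p),\qquad\Big\|\sum_{i\in J}(p_i-\bar p_I)\Big\|\le\sqrt{|J|\,\Phi(I,p)}. \tag{3}$$
The first inequality holds because the scatter matrix of $J$ is dominated by that of $I$ in the semidefinite order. The second is Cauchy–Schwarz in the direction of the sum.

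**Lemma 1.** *If $|I\cap H|\ge b$ and $A\subseteq I\cap B$, then*
$$\Big\|\sum_{i\in A}(p_i-\bar p_H)\Big\|\le2\sqrt b\,\Big(\sqrt{\Phi(I,p)}+\sqrt{\Phi(H,p)}\Big).$$

*Proof.* Apply (3) to $I\cap H$ as a subset of $I$, and again as a subset of $H$. This gives
$$\|\bar p_I-\bar p_H\|\le\Big(\sqrt{\Phi(I,p)}+\sqrt{\Phi(H,p)}\Big)\big/\sqrt b .$$
By (3), the sum in the statement has norm at most $\sqrt{b\,\Phi(I,p)}+b\|\bar p_I-\bar p_H\|$. ∎

**Lemma 2** (Blame). *If $|I|\ge4b$ and $\Phi(I,p)>4\Phi(I\cap H,p)$, then the blame satisfies $\pi(B)>1/2$. A ledger receives fewer than $4b$ charges with $\pi(B)>1/2$.*

*Proof.* Write $J=I\cap H$, $A=I\cap B$ and $\|v\|_*^2=\langle u,v\rangle^2+\|v\|^2/\ell$. Then
$$(1-\pi(B))\,\Phi(I,p)=\sum_{i\in J}\|p_i-\bar p_J\|_*^2+|J|\,\|\bar p_J-\bar p_I\|_*^2 .$$
The first term is at most $\Phi(J,p)<\Phi(I,p)/4$. Since $|J|(\bar p_J-\bar p_I)=-\sum_{i\in A}(p_i-\bar p_I)$, Cauchy–Schwarz bounds the second term by $(|A|/|J|)\,\pi(B)\Phi(I,p)$. As $|A|/|J|\le1/3$, we get $1-\pi(B)<1/4+\pi(B)/3$, so $\pi(B)>1/2$.

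An entry of the ledger is increased only while it is below $1$, and by at most $1$. The Byzantine entries therefore always sum to less than $2b$, which proves the second claim. ∎

**Lemma 3** (Filter). *For arbitrary Byzantine points, $I=\mathrm{Filter}(p)$ satisfies*
$$|\mathcal V\setminus I|\le4b,\qquad\Phi(I,p)\le4\Phi(H,p),\qquad\|\bar p_I-\bar p_H\|\le\frac{12\sqrt{b\,\Phi(H,p)}}N .$$

*Proof.* The ledger total never exceeds $4b$, so every recorded set omits at most $4b$ devices. If every recorded set had spread above $4\Phi(H,p)$, then all $4b$ charges would have $\pi(B)>1/2$, contradicting Lemma 2. Finally,
$$|I|(\bar p_I-\bar p_H)=\sum_{i\in I\cap B}(p_i-\bar p_H)-\sum_{i\in H\setminus I}(p_i-\bar p_H).$$
By Lemma 1 and (3), the right side has norm at most $(6+2)\sqrt{b\,\Phi(H,p)}$. Also $|I|\ge3N/4$. ∎

We use the matrix deviation inequality of Liaw et al. (2017). For a sketch matrix $S$ and a set $\mathcal T$ in the unit ball with Gaussian width $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, it states that, with probability at least $1-2e^{-\lambda^2}$,
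$$\sup_{v\in\mathcal T}\big|\|Sv\|-\|v\|\big|\le C\,(w(\mathcal T)+\lambda)/\sqrt q .$$

**Lemma 4** (Sketch). *Fix $(z_i)_{i\in H}$ and at most $N^2$ other vectors. With probability at least $1-\delta'$, each of those other vectors $e$ satisfies $\|e\|\le2\|Se\|$, and simultaneously for all nonempty $J\subseteq H$,*
$$\tfrac13\Phi(J,z)\le\Phi(J,Sz)\le2\Phi(J,z).$$

*Proof.* Normalize the nonzero vectors among the $e$ and the differences $z_i-z_j$. Let $\mathcal T$ be the convex hull of these unit vectors, their negatives and zero. Its width is $O(\sqrt{\log N})$. By the choice of $q$, with probability at least $1-\delta'$ the deviation on $\mathcal T$ is at most $\gamma=1/(4\sqrt\ell)$. This gives the claim about $e$.

The scatter matrix of $J$ equals $ZZ^\top$, where $Z$ has columns $(z_i-z_j)/\sqrt{2|J|}$ for $(i,j)\in J^2$. For every unit vector $v$, Cauchy–Schwarz gives $Zv\in\|Z\|_F\,\mathcal T$. Hence $\big|\|SZ\|_2-\|Z\|_2\big|\le\gamma\|Z\|_F$. Applying the deviation bound to each column gives $\big|\|SZ\|_F-\|Z\|_F\big|\le\gamma\|Z\|_F$.

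Now $\sqrt{\Phi(J,z)}$ is the length of the pair $(\|Z\|_2,\|Z\|_F/\sqrt\ell)$. Sketching changes this length by at most $\sqrt2\,\gamma\|Z\|_F\le(\sqrt2/4)\sqrt{\Phi(J,z)}$. Squaring completes the proof. ∎

## B Proofs of the Upper Bounds

Fix a call, and write $\mu=\mu_r$, $\Sigma=\Sigma_r$ and $\Lambda=\Phi(H,z)=h|\Sigma|_\ell$. In any attempt, define $Y$ and $J$ as in Step 6, and let
$$e=Y-\sum_{i\in J\cap H}z_i-|J\cap B|\,\mu .$$
This vector is determined before $S'$ is drawn. Call the attempt *good* if the conclusion of Lemma 4 holds for $S$, and holds for $S'$ with this $e$. Conditionally on the past, an attempt is good with probability at least $1-2\delta'$.

### B.1 Bounding the number of restarts

**Lemma 5.** *No honest device, and no link between honest devices, is ever deleted. While all attempts are good, there are at most $R_0$ restarts and every attempt has $|I|\ge N-8b$.*

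*Proof.* Suppose device $i$ is honest and its parent is honest or is the server. Then $c_i=S'y_i$, and the test at $i$ passes by linearity. So only Byzantine roots fail, and every deleted link has a Byzantine endpoint. In particular, an honest device loses at most $b$ links and is never deleted. Attribute each sum-test restart to a Byzantine device that it deletes or deprives of a link. Each such device accounts for at most $\min\{\Delta,b\}+1$ restarts.

We show by induction that every permanent charge has $\pi(B)>1/2$. If this holds so far, Lemma 2 shows that the ledger total is below $4b$. With Lemma 3, this gives $|I|\ge N-8b\ge4b$. If the spread test now fails, then
$$\Phi(I\cap H,s')\le2\Phi(I\cap H,z)\le6\Phi(I\cap H,s)\le6\Phi(I,s)<\tfrac14\Phi(I,s').$$
Lemma 4 applies here although $I$ depends on $S$, because it is uniform over subsets. Lemma 2 gives $\pi(B)>1/2$ and completes the induction. So there are fewer than $4b$ spread-test restarts. ∎

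### B.2 Bounding the error of an accepted attempt

Let $O$ be the set of honest devices outside the head.

**Lemma 6.** *If all attempts so far are good and the current one passes both tests, then*
$$|O|\le t_m(B)+b,\qquad|J|+|O|\ge\frac{3N}8,\qquad\Big\|Y-|J|\mu+\sum_{i\in O}(z_i-\mu)\Big\|\le65\sqrt{b\Lambda}. \tag{4}$$

*Proof.* By Lemma 5, the $m$ largest components of $\mathcal G-B$ lie within at most $m$ components of $\hat{\mathcal G}$. So the head has at least $h-t_m(B)$ devices, of which at most $b$ are Byzantine. This proves the first bound. The second follows from $|J|+|O|\ge|I\cap H|\ge N-9b$.

Adding the sum-test equations over all head devices gives $S'Y=\sum_{i\in J}s'_i$. Since $\bar s'_H=S'\mu$, it follows that
$$S'e=\sum_{i\in J\cap B}(s'_i-\bar s'_H).$$
The spread test, (3), and Lemmas 3 and 4 give
$$\Phi(I,s')\le24\Phi(I,s)\le96\Phi(H,s)\le192\Lambda,\qquad\Phi(H,s')\le2\Lambda .$$
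By Lemmas 4 and 1,
$$\|e\|\le2\|S'e\|\le4(\sqrt{192}+\sqrt2)\sqrt{b\Lambda}\le62\sqrt{b\Lambda}.$$

The honest deviations $z_i-\mu$ sum to zero. Hence the vector in (4) equals $e-\sum_{i\in Q}(z_i-\mu)$, where $Q=H\setminus(J\cup O)$. Since $|Q|\le8b$, inequality (3) bounds this sum by $3\sqrt{b\Lambda}$. ∎

### B.3 Proof of Theorem 1

Let $E_r$ be the event that all attempts in the first $r$ calls are good, and that every refinement among them with $|O|>2b$ sampled an honest device. When $|O|>2b$, each sample is honest with probability at least $1/2$, so a refinement fails with probability at most $\delta'$. There are at most $R+R_0\le R+N^2$ attempts. A union bound gives $\mathbb P(E_R)\ge1-\delta$, and Lemma 5 gives the restart bound.

Whenever $|O|\le5N/16$, (4) gives $|J|\ge N/16$. Together, (3) and (4) then give
$$\Big\|\frac Y{|J|}-\mu\Big\|\le\frac{16}N\Big(65\sqrt b+\sqrt{|O|}\Big)\sqrt\Lambda. \tag{5}$$
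If $t_m(B)\le N/4$, then $|O|\le t_m(B)+b\le5N/16$. Since $\Lambda\le N|\Sigma|_\ell$, this proves (a).

For (b), we have $\bar p_H=P\mu$ and $\Phi(H,Pz)\le\Lambda$. By Lemma 3,
$$\|\hat\mu_r-\mu\|^2\le\|\mu-P\mu\|^2+144\,b\Lambda/N^2. \tag{6}$$
It remains to find a point of the span close to $\mu$. If $|O|\le2b$, then $Y/|J|$ is such a point, by (5).

Otherwise $t_m(B)>b$, so $|O|\le2t_m(B)$. Let $X$ be the number of honest samples and $\hat z$ their mean. Given $X\ge1$, they are independent and uniform on $O$, so
$$\mathbb E\big[\|\hat z-\bar z_O\|^2\mid X\big]\le\frac{N\operatorname{tr}\Sigma}{X|O|}.$$
The variable $X$ is binomial with $k$ trials and success probability at least $1/2$. Thus
$$\mathbb E[\mathbf 1_{X\ge1}/X]\le2\,\mathbb E[1/(X+1)]\le4/m .$$
The point $(Y+|O|\hat z)/(|J|+|O|)$ lies in the span. By (4), its distance from $\mu$ is at most
$$\frac8{3N}\Big(65\sqrt{b\Lambda}+|O|\,\|\hat z-\bar z_O\|\Big).$$
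Squaring, taking expectations on $\{X\ge1\}$ and substituting in (6) proves (b). ∎

### B.4 Proof of Proposition 1

We postpone all uploads until the tests have passed. In Step 2, each root sends its total back down its tree instead of uploading it. In Step 3, each head device also reports the $S'$-sketch of its copy, and the root's report serves as the root's receipt. In Step 4, the server also deletes any tree link whose endpoints report different sketches, and restarts. After acceptance, $\lceil\log_2(N/\delta')\rceil$ independent uniform members of each head component upload their copies. Refinement is then run with these vectors in place of $Y$.

Adjacent honest devices hold equal copies, so Lemma 5 is unchanged. Include the differences between honest devices' copies among the vectors in Lemma 4. In a good accepted attempt, all honest members of a head component then hold the same copy.

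Call a head component *sound* if at least half of its members are honest. The other head components contain at most $b$ honest devices in total. Redefine $Y$ as the sum, over sound components, of the copy held by the first honest member. Redefine $J$ as the members of $I$ in sound components. The resulting $e$ is still determined before $S'$ is drawn, and $S'Y=\sum_{i\in J}s'_i$ still holds. The proof of Lemma 6 applies with $|Q|\le9b$ and $|J|+|O|\ge N-10b$, so (4) is unchanged.

Except with probability $\delta'$, every sound component has an honest uploader, and then $Y$ lies in the span. Add this requirement to $E_r$. The argument of Section B.3 gives (b), and (5) with (6) gives (a). A call uses $\widetilde O(m)$ uploads and $\widetilde O(N^3\ell)$ other words. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

**The term $b/N$.** This step is standard. Let $b$ devices hold the first basis vector and the rest hold zero. If those $b$ devices are Byzantine but follow the protocol, then $\Sigma=0$, so the output is zero with probability at least $1-\delta$. The execution is identical if they are honest. In that case $\|\mu\|=b/N$ and $\operatorname{tr}\Sigma=\|\Sigma\|_2\le b/N$. Hence $\kappa\ge(1-2\delta)b/N$.

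**Groups.** Choose $B$ with $t_m(B)=t_m>0$, so that $m<N$, and let $B$ be silent. Put $n_0=\lceil t_m/(2m)\rceil$. We form $m$ disjoint groups, each a union of honest components with at least $n_0$ devices.

If $n_m\ge n_0$, take the $m$ largest components. Otherwise every later component has fewer than $t_m/(2m)$ devices. Fill groups with these components one at a time, closing a group when it reaches $t_m/(2m)$ devices. Each group uses fewer than $t_m/m$ devices, so $m$ groups can be formed.

**Inputs.** Draw independent uniform vectors $\xi_{r,j}\in\{\pm1\}^d$ for $r\le R$ and $j\le m$. In call $r$, give $\xi_{r,j}$ to $n_0$ fixed devices of group $j$, and give zero to all other honest devices. With $\alpha=n_0/h$,
$$\mu_r=\alpha\sum_j\xi_{r,j},\qquad\Sigma_r\preceq\alpha\sum_j\xi_{r,j}\xi_{r,j}^\top .$$
A $d\times m$ random sign matrix has expected squared spectral norm $O(d+m)$ (Vershynin, 2018, Section 4.4). Therefore
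$$\operatorname{tr}\Sigma_r\le\alpha md,\qquad\mathbb E\|\Sigma_r\|_2\le C\alpha d. \tag{7}$$

**Information.** Let $\omega$ collect all coins, and let $\Pi$ be the whole uplink transcript. The groups interact only through the server. Given $\omega$, each uplink bit is thus a function of the earlier bits and of the inputs of at most one group. It follows that the groups' inputs are independent given $(\Pi,\omega)$.

Let $\theta_{r,j,l}$ be the conditional mean of coordinate $l$ of $\xi_{r,j}$ given $(\Pi,\omega)$. Conditional variances add across groups, so every estimator satisfies
$$\sum_r\mathbb E\|\hat\mu_r-\mu_r\|^2\ge\alpha^2\sum_{r,j,l}\big(1-\mathbb E\theta_{r,j,l}^2\big).$$
By Pinsker's inequality, $\mathbb E\theta_{r,j,l}^2/2$ is at most the mutual information, in nats, between that coordinate and $\Pi$ given $\omega$. The coordinates are independent, so these informations sum to at most the entropy of $\Pi$ given $\omega$. The possible transcripts are prefix-free, so this entropy is at most $(\ln2)Rmd/4$. Hence
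$$\sum_r\mathbb E\|\hat\mu_r-\mu_r\|^2\ge\alpha^2Rmd/2. \tag{8}$$

**Conclusion.** Clip the outputs to $[-\alpha m,\alpha m]^d$, which cannot increase the error. The complement of the event $E$ in (1) then contributes at most $4\delta R\alpha^2m^2d\le\alpha^2Rmd/4$ to (8). So for some $r$,
$$\mathbb E\big[\|\hat\mu_r-\mu_r\|^2\mathbf 1_E\big]\ge\alpha^2md/4 .$$
Comparing with (7) gives $\kappa\ge\alpha/4$ in the trace sense and $\kappa\ge c\alpha m$ in the spectral sense. Since $\alpha\ge t_m/(2mN)$, the theorem follows. ∎

### C.2 Proof of Proposition 2

With no faults and all inputs zero, the output is zero with probability at least $1-\delta$. Let $n_0=\lfloor N/(4k)\rfloor\ge N/(8k)$. By averaging over rotations, some arc of $n_0$ devices is contacted in this execution with probability at most $1/4$.

Now give the devices of that arc the first basis vector. Let its two neighbors be Byzantine, and let them simulate the arc with zero inputs toward the rest of the system. The two executions can be coupled to agree outside the arc until the server contacts it. So, with probability at least $3/4-2\delta\ge1/2$, the event $E$ holds and the output is zero. Here $\|\mu\|=n_0/h$ and $\operatorname{tr}\Sigma=\|\Sigma\|_2\le n_0/h$. Therefore $\kappa\ge n_0/(2h)\ge1/(16k)$. ∎

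## D Proofs of the Corollaries

**Corollary 1.** Take $m=\lceil U\rceil$. For any admissible $B$, at most $m$ components have size at least $b$, and the others contain at most $bU$ devices. So $t_m\le bm$, and Theorem 1(b) or Proposition 1 with $\ell=1$ gives $\kappa=O(b/N)$.

Conversely, (2) gives $U\le m+t_m/b$ for every $m$. For $m\le U/2$ this implies $t_m\ge bU/2$. By Theorem 2, a protocol with $md/4$ bits per call then has $\kappa\ge c\,bU/(2mN)$. This exceeds $Ab/N$ for $m=\lfloor c'U/A\rfloor$, where $c'$ is a small constant.

If that value of $m$ is zero, then $U=O(A)$, and it suffices to show that $d/4$ bits per call are needed. Repeat the argument of Section C.1 with no faults and one group in which every device holds $\xi_{r,1}$. The error on $E$ is positive although $\Sigma_r=0$, so (1) fails for every $\kappa$. ∎

**Corollary 2.** (i) Let $Q$ be an honest component that is not the largest in its cluster, with ties broken arbitrarily. Then $|Q|\le n/2$, and the spectral bound gives
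$$\sum_{i\in Q,\ j\notin Q}(W_k)_{ij}=|Q|-\mathbf 1_Q^\top W_k\mathbf 1_Q\ge(1-\rho)|Q|\Big(1-\frac{|Q|}n\Big)\ge\frac{(1-\rho)|Q|}2 .$$
All this weight lies in columns indexed by $B$, whose total weight is at most $b$. Summing over $Q$ gives $t_K\le2b/(1-\rho)$. The bound on $U$ follows from $U\le K+t_K/b$.

(ii) A set of $n_j\le N/2$ vertices of the torus has at least $c_Dn_j^{1-1/D}$ boundary edges (Bollobás & Leader, 1991). The boundary edges of honest components end in $B$, so $\sum_{j\ge2}n_j^{1-1/D}\le2Db/c_D$. Since $\min\{1,x\}\le x^{1-1/D}$, we get $U=O(b^{1/D})$. Trivially $U\le N/b$.

For the converse, a cube of side $\lceil b^{1/D}\rceil$ can be sealed off by $O(b^{1-1/D})$ devices. For a small constant $c'_D$, there are both enough room and enough faults to seal $\lfloor c'_D\min\{b^{1/D},N/b\}\rfloor$ disjoint cubes. Each contributes $1$ to (2). In addition, $U\ge1$ always. ∎

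**Corollary 3.** We follow the usual momentum analysis. Consider the process in which $\hat\mu_r$ is replaced by $\mu_r$ whenever $E_r$ fails. It agrees with the algorithm on $E_R$. By Theorem 1(b) and $t_m\le bm$, it satisfies
$$\mathbb E\|\hat\mu_r-\mu_r\|^2\le C\,(b/N)\,\mathbb E\operatorname{tr}\Sigma_r .$$
Each $z_i^r$ is a convex combination of past stochastic gradients. Separating gradients from noise gives
$$\mathbb E\operatorname{tr}\Sigma_r\le2\epsilon^2+\frac{2\sigma^2}\tau\big(\beta+(1-\beta)^{2(r-1)}\big).$$

Put $w_r=\mu_r-\nabla f(x^r)$ and $\eta=\beta/(2L)$. Smoothness yields
$$f(x^{r+1})\le f(x^r)-\frac\eta2\|\nabla f(x^r)\|^2-\frac\eta4\|\hat\mu_r\|^2+\eta\|w_r\|^2+\eta\|\hat\mu_r-\mu_r\|^2 .$$
The momentum recursion and Young's inequality give $\mathbb E\|w_1\|^2\le\sigma^2/(h\tau)$ and
$$\mathbb E\|w_r\|^2\le(1-\beta)\,\mathbb E\|w_{r-1}\|^2+\frac\beta4\,\mathbb E\|\hat\mu_{r-1}\|^2+\frac{\beta^2\sigma^2}{h\tau}.$$
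Consequently,
$$\sum_r\mathbb E\|w_r\|^2\le\frac14\sum_r\mathbb E\|\hat\mu_r\|^2+\frac{\sigma^2}{h\tau}\Big(\frac1\beta+\beta R\Big).$$
Sum the descent inequality over $r$. The terms in $\|\hat\mu_r\|^2$ cancel, and $1/h\le2b/N$. The average squared gradient is therefore
$$O\Big(\frac bN\epsilon^2+\frac{LF_0+\nu^2}{\beta R}+\nu^2\beta\Big).$$
Take $\beta=\min\big\{1,\sqrt{(LF_0+\nu^2)/(\nu^2R)}\big\}$, with $\beta=1$ if $\nu=0$. ∎
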